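# Log-Concave Rest Times and the Optimality of Longest-First in Multi-Stage Care with Reentrance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider patients who need a known number of nurse visits, at most $R$, and who rest for independent and identically distributed times between visits. A patient who needs the nurse incurs a positive holding cost that is nondecreasing in the number of visits remaining. We determine when the longest-first rule is optimal among all dynamic policies for every arrival stream and every roster of visits. A roster does not depend on the policy, and its visits may overlap but end in the order in which they begin. One nurse with preemptive geometric service is a special case. The rule is optimal in this sense if and only if the cost is convex and the rest time meets a condition that depends on $R$: none for $R=2$, a log-concave distribution function for $R=3$, and a log-concave mass function for $R\ge4$. In all other cases, no rule that ignores future arrivals, future visits and the horizon is always optimal. We also treat the non-preemptive multi-nurse model of Liu, Lu and Shi, in which rest times are geometric. If the cost is convex and idling is allowed, some optimal joint assignment and priority policy starts services only in longest-first order.

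## 1 INTRODUCTION

A hospital patient calls for a nurse many times during one stay and rests between the calls. When several patients are waiting, the nurse's choice has two effects. It decides who keeps waiting now, and it decides whose next rest begins now. The second effect makes the choice difficult, because the best time for a patient to call again depends on future admissions and on when nurses will be free. A nurse rarely knows either. It is therefore useful to know when a simple rule is optimal whatever they turn out to be.

Liu, Lu and Shi [8] model this situation by a queue in which a needy patient with $r$ remaining stages of care costs $r^a$ per period. They compare the shortest-first rule with the longest-first rule, which serves a patient with the most remaining stages. For two patients with deterministic durations, they find that longest-first is the better of the two once $a$ exceeds a threshold in $[0,1]$. Their simulations, which use geometric rest times, show the same pattern. This agreement needs an explanation. With deterministic rests, patients return in the order in which they were served. With geometric rests, they overtake each other freely. Which property of the rest time makes longest-first work?

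In this paper we show that the property is log-concavity. We let visits follow a roster that does not depend on the policy, and we ask when longest-first is optimal among all policies for every roster and every arrival stream. The cost must be convex, which means $a\ge1$. If patients can need four or more stages, the remaining necessary and sufficient condition is that the rest time have a log-concave mass function. With at most three stages it is that the distribution function be log-concave, and with two stages there is no further condition. Without log-concavity, even the comparison in [8] can reverse: for each $a$, we give a single-nurse instance with a two-point rest time in which shortest-first is cheaper. For the non-preemptive model of [8] itself, we show that when $a\ge1$ and idling is allowed, a nurse never needs to start a shorter patient ahead of a longer one.

Our work is closest to two lines of research. The first concerns queues with returns. The Erlang-R model [13] introduced the needy and content states in order to study staffing. Optimal priorities are known for instantaneous feedback [7], asymptotically in heavy traffic [6], and for a two-class fluid model with exponential returns and no arrivals [3]. The second line concerns makespan scheduling, where longest-first is the highest-level-first rule of Hu [5]. That rule is optimal for unit tasks separated by a constant delay [2, 14], and von Aspern, Buld and Pinedo [12] recently treated a random number of passes, still with a constant delay. For random processing times without delays, optimality results appear in [4, 9, 10], and likelihood ratio conditions are used in [4]. In contrast, we allow any number of patients to be in random delays at once, we allow arbitrary arrivals, and our conditions are necessary as well as sufficient. Our proofs use the interchange method of this literature. The final step of each sufficiency proof is a pairwise comparison of the kind studied by Shanthikumar and Yao [11].

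Section 2 describes the model. Section 3 states the characterization and gives single-nurse examples. Section 4 adds nurse-patient assignment and non-preemptive service. Section 5 concludes, and the proofs are in Appendix A.

## 2 The Model

**Patients and rest times.** Periods are numbered $0,1,\dots,T$. Each of finitely many patients has an arrival period and needs between $1$ and $R$ stages of care, where $R\ge2$. A patient is *needy* on arrival, and each completed visit removes one stage. If her visit ends in period $e$ and stages remain, she becomes *content* and is needy again from period $e+\xi$. The rest times $\xi\in\{1,2,\dots\}$ are independent, with mass function $f$ and distribution function $F$.

**Visits and policies.** A *roster* is a list of $M$ visits. Visit $n$ begins in period $b_n$ and ends in period $e_n\ge b_n$, and both sequences are nondecreasing in $n$. An *instance* consists of the patients, the roster and $T$.

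A patient is *available* if she is needy and not in a visit. At the start of each visit, in order of index, a policy gives the visit to an available patient or leaves it unused. A policy may randomize and may know the whole instance, but it learns a rest time only when the rest ends. The *longest-first* rule (LF) selects an available patient with the most remaining stages whenever anyone is available. Tied patients are interchangeable, so we may break ties as we please.

A rule is *forecast-free* if its decision at visit $n$ does not depend on $T$, on later visits, or on arrivals after period $b_n$. LF is forecast-free.

**Holding cost.** Let $0=h(0)<h(1)\le\dots\le h(R)$. Let $X_r^\pi(t)$ be the number of needy patients with $r$ remaining stages in period $t$ under policy $\pi$, including those in a visit. The total expected cost is
$$J^\pi=E\Big[\sum_{t=0}^T\sum_{r=1}^R h(r)X^\pi_r(t)\Big].$$
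Put $d_k=h(k)-h(k-1)$ and $d_0=0$. We call $h$ *convex* if $d_1\le\dots\le d_R$. For $h(r)=r^a$, $r\ge1$, this means $a\ge1$.

**Special cases.** Random arrivals and rosters that are independent of the rest times are handled by conditioning on them. This gives competing policies more information and does not affect LF.

In particular, consider one nurse whose service attempt in each period succeeds with probability $\beta$, and who may change patients after a failed attempt. The successful periods form a roster of one-period visits. This is the single-nurse model of [8] with preemption allowed, and for $\beta=1$ preemption plays no role. Rosters also describe breaks, and teams of nurses who make scheduled visits of equal length.

**Log-concavity.** A nonnegative sequence $g$ on the integers is *log-concave* if its support is an interval and $g(k)^2\ge g(k-1)g(k+1)$ for all $k$. Successive ratios of $g$ are then nonincreasing on the support, so
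$$g(v-e)\,g(w-e')\ \ge\ g(w-e)\,g(v-e')\qquad(v\le w,\ e\le e').\tag{1}$$

## 3 Priority discipline decision problem

Let $N_k(n)$ be the number of visits among the first $n$ that are given to patients with at least $k$ remaining stages, and let $N$ be the array of these counts. Let $S_k(t)$ be the number of such visits completed by the end of period $t$. Since visits end in order, $S_k(t)=N_k(\#\{n:e_n\le t\})$.

**Lemma 1.** There is a constant $C$, independent of the policy, such that
$$J^\pi=C-\sum_{k=1}^R\sum_{t=0}^{T-1}\big[d_k-d_{k-1}F(T-t)\big]\,E\,S_k^\pi(t).$$

When $h$ is convex, every bracket is nonnegative. It then suffices to find a policy that makes all the counts large at the same time.

**Theorem 2.** Suppose that $f$ is log-concave. For every instance, every policy $\pi$, and every function $\Phi$ that is nondecreasing in each coordinate,
$$E\,\Phi(N^{\rm LF})\ \ge\ E\,\Phi(N^\pi).$$

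Thus LF minimizes every convex holding cost, and it maximizes the probability that all patients are discharged by any given period. In the single-nurse model of [8] with preemption allowed, LF is optimal for every $a\ge1$, whatever the arrival, service and return probabilities.

The role of log-concavity is as follows. Serving the longer patient first gives her a head start, but the shorter patient may overtake her during a rest. By (1), once we are told the two return times, the earlier one is at least as likely to belong to the patient who began resting first. Our main result shows exactly how much of this property is needed.

**Theorem 3.** Fix $R$, $h$ and $f$. The following statements are equivalent.

1. LF minimizes $J^\pi$ in every instance.
2. Some forecast-free rule minimizes $J^\pi$ in every instance.
3. The cost $h$ is convex, and the rest time satisfies the condition below.

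| Largest number of stages | Condition on the rest time |
|---|---|
| $R=2$ | none |
| $R=3$ | $F$ is log-concave |
| $R\ge4$ | $f$ is log-concave |

Deterministic, geometric, uniform, binomial and Poisson laws, shifted onto the positive integers, have log-concave $f$. A lognormal time rounded up to an integer has log-concave $F$ [1], but its tail is too heavy for $f$ to be log-concave. For such rest times and convex costs, LF is always optimal with three stages and can fail with four.

### 3.1 Single-nurse systems

The counterexamples behind Theorem 3 use overlapping visits. For a large class of bounded rest times, one nurse who is sometimes unavailable is enough.

**Proposition 4.** Let $R\ge5$. Suppose that $f$ is not log-concave, and that its support has smallest point $m\ge3$ and largest point $\bar m$, with $m+3\le\bar m<\infty$. For every $h$, there is a three-patient instance, with one-period visits in distinct periods, in which LF is not optimal.

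In the next two examples, $h(r)=r^a$ and one nurse completes one visit in every period. This is the case $\beta=1$ of [8], with specified arrivals.

**A cost that is not convex.** One two-stage patient and $K$ one-stage patients arrive in period $0$, and $T\ge K+1$. Shortest-first (SF) keeps the two-stage patient waiting for $K$ periods. LF instead puts two additional services into a queue of length about $K$. Hence $J^{\rm LF}-J^{\rm SF}=(2-2^a)K+o(K)$ for every $f$, and LF fails for each $a<1$ when $K$ is large.

**A rest time that is not log-concave.** Let $\xi$ equal $3$ or $5$ with equal probability. A three-stage patient $P$ and a two-stage patient $Q$ arrive in period $0$. A one-stage patient arrives in period $6$, and $K$ more arrive in period $8$. Let $T\ge K+8$.

Under LF, the first three patients are all discharged by the end of period $7$ exactly when both rests of $P$ and the rest of $Q$ equal $3$. This has probability $1/8$. Under SF, patient $Q$ is gone by period $5$ in either case. Only the two rests of $P$ must then equal $3$, which has probability $1/4$.

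In every other case, under either rule, one patient with one stage is left over. She is needy by period $12$ and adds $K+O(1)$ to the cost. Therefore
$$J^{\rm LF}-J^{\rm SF}=K/8+O(1).$$
For every fixed $a$, however large, SF is cheaper when $K$ is large.

## 4 Nurse-patient assignment problem

We now take the two-level model of [8]. Each arrival is assigned to one of several nurses and stays with that nurse. A service cannot be interrupted, and it ends in each period with probability $\beta$. At the end of each period, every patient who was content during that period becomes needy with probability $\gamma$. A policy makes the assignments and decides which patient, if any, each free nurse starts. The cost is summed over all nurses. The service periods now depend on the policy, so Theorem 2 does not apply.

**Theorem 5.** In this model, let $h$ be convex. For every policy there is a policy with no greater cost under which each nurse, whenever she starts a service, selects one of her needy patients with the most remaining stages. If $\beta=1$, this policy can also be chosen so that no nurse idles while one of her patients is needy.

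For $a\ge1$, the order of service can therefore be fixed before the assignment problem is solved. The assignments must then be optimized; the theorem does not compare priority rules under a given state-dependent assignment heuristic.

When $\beta<1$, idling cannot be removed in general. Suppose that in period $T-2$ a free nurse has a needy one-stage patient and a content $r$-stage patient, and that nobody else will arrive. Starting the service saves at most $2h(1)$. It also lowers by $\gamma\beta(1-\beta)$ the probability that the other patient completes a service in period $T-1$. Idling is thus strictly better if $\gamma\beta(1-\beta)h(r)>2h(1)$.

## 5 Conclusions and Future Work

We have characterized the costs and rest times for which longest-first is optimal for all arrivals and all rosters. The deterministic and geometric rest times studied in [8] both lie in the log-concave class, and with four or more stages this class cannot be enlarged. When the conditions fail, no other forecast-free rule takes the place of longest-first.

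Two questions remain open. Our necessity proofs choose the roster, and a weaker condition on $f$ may suffice for a nurse who is always on duty. We also do not know whether Theorem 5 extends from geometric to all log-concave rest times.

## A Proofs

We attach an independent rest time $\xi_n$ to each visit $n$. A patient's *ready time* is her arrival period if she has had no visit, and $e_n+\xi_n$ if her latest visit was $n$. We define it even after discharge, and we allow instances to contain patients with zero stages, who are never served.

Fix a policy's randomization and $\xi_1,\dots,\xi_n$. What remains after the $n$th decision is a *residual instance*, with visits $n+1,\dots,M$ and with the ready times as arrival periods. The remaining decisions form a policy for that instance. LF can be run in it without knowing the ready times in advance.

### A.1 Proof of Lemma 1 and an auxiliary lemma

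*Proof of Lemma 1.* The cost in period $t$ is $\sum_k d_k\sum_{r\ge k}X_r(t)$. Let $A_k(t)$ and $B_k(t)$ count the arrivals and the returns, up to period $t$, of patients with at least $k$ remaining stages. Then
$$\sum_{r\ge k}X_r(t)=A_k(t)+B_k(t)-S_k(t-1).$$
A rest time is independent of everything that precedes the rest. Hence $E B_k(t)=\sum_{j\ge1}f(j)\,ES_{k+1}(t-j)$, where $S_{R+1}=0$ and all counts vanish at negative times. Summing over $t$ gives
$$\sum_{t=0}^TEB_k(t)=\sum_{t=0}^{T-1}F(T-t)\,ES_{k+1}(t).$$
The formula follows with $C=\sum_{k,t}d_k\,EA_k(t)$. ∎

**Lemma 6.** Let $f$ be arbitrary, and let $Q$ be a longest available patient at visit 1. Suppose that $\pi$ leaves visit 1 unused or gives it to a one-stage patient other than $Q$. Then some policy $\sigma$ gives visit 1 to $Q$ and can be coupled with $\pi$ so that $N^\sigma\ge N^\pi$.

*Proof.* After visit 1, policy $\sigma$ follows a simulated run of $\pi$. If that run first selects $Q$ at visit $n$, then $\sigma$ does at visit $n$ what $\pi$ did at visit 1. In the simulated run, $Q$ then returns in period $e_n+\xi_1$ if she has stages left.

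Her real return is in period $e_1+\xi_1$, which is no later. So $\sigma$ learns $\xi_1$ in time, and all later decisions of $\pi$ are feasible. The simulated run has not used $\xi_1$ before visit $n$, so it has the correct law. The only change is that a service of $Q$ is added at visit 1, or is moved to visit 1 in exchange for an unused visit or a one-stage service. No count decreases. ∎

### A.2 Proof of Theorem 2

Call $\sup_\pi E\,\Phi(N^\pi)$ the *value* of an instance. We prove two claims together, for all nondecreasing $\Phi$, by induction on $M$.

*Claim 1.* LF attains the value.

*Claim 2.* Let $y>z\ge0$, and let patient $P$ arrive no later than patient $Q$. Suppose that instances $\mathcal A$ and $\mathcal B$ differ only in that $(P,Q)$ have $(y,z)$ stages in $\mathcal A$ and $(z,y)$ stages in $\mathcal B$. Then the value of $\mathcal A$ is at least that of $\mathcal B$.

Both claims are trivial for $M=0$. Assume that they hold for fewer than $M$ visits.

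**Copying a policy.** Given a policy $\pi$ for $\mathcal B$, we construct a policy $\sigma$ for $\mathcal A$, using the same rest times. Let $c_P$ and $c_Q$ be the numbers of visits given so far to $P$ and $Q$. Policy $\sigma$ makes the same decisions as $\pi$ until one of two events occurs:

- (a) just before a decision, $c_P=c_Q=0$ and both patients have arrived;
- (b) just after a decision, $c_P=c_Q\ge1$.

Since $P$ arrives no later than $Q$, patient $Q$ cannot be served before $P$ unless (a) has occurred. So until (a) or (b) occurs, $Q$ is selected only when $c_Q<c_P$. Also $c_P\le z$, because $\pi$ is feasible in $\mathcal B$. Hence the copied decisions are feasible in $\mathcal A$, and $\sigma$ observes every return that $\pi$ observes. During the copying,
$$N_k^\sigma(n)-N_k^\pi(n)=\sum_{j=c_Q+1}^{c_P}\big(\mathbf 1\{y-j+1\ge k\}-\mathbf 1\{z-j+1\ge k\}\big)\ge0,\tag{2}$$
with equality when (a) or (b) occurs.

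If neither event occurs, then $N^\sigma\ge N^\pi$. After (a), the two systems coincide once the names $P$ and $Q$ are exchanged. Policy $\sigma$ continues to copy under this exchange, and $N^\sigma=N^\pi$. After (b), policy $\sigma$ switches to LF.

**Comparing the systems after (b).** Suppose that (b) occurs at visit $n$, with $c_P=c_Q=c$. Visit $n$ went to $Q$, and the latest visit of $P$ is some $i<n$. Their ready times are $\tau_P=e_i+\xi_i$ and $\tau_Q=e_n+\xi_n$. Condition on the randomization, on all rests that have ended by period $b_n$, and on the ready times of all other patients.

Fixing the first $n$ decisions of $\pi$ turns $\Phi$ into a nondecreasing function $\Phi'$ of the counts in the residual instance. By (2), the function obtained in the same way from $\sigma$ is at least $\Phi'$. Let $G(v,w)$ be the value, for $\Phi'$, of the residual instance in which the patient with $y-c$ stages is ready at $v$ and the patient with $z-c$ stages is ready at $w$.

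By Claim 1 for fewer visits, the conditional expected reward of $\sigma$ is at least $E\,G(\tau_P,\tau_Q)$. That of $\pi$ is at most $E\,G(\tau_Q,\tau_P)$. By Claim 2 for fewer visits,
$$G(v,w)\ge G(w,v)\qquad(v\le w).\tag{3}$$

If $\tau_P\le b_n$, then $\tau_P<\tau_Q$ and (3) settles the comparison. Otherwise, the conditioning says about $\xi_i$ only that $\tau_P>b_n$, and it says nothing about $\xi_n$. The joint mass of $(\tau_P,\tau_Q)$ is then proportional to $f(v-e_i)f(w-e_n)$ on $v,w>b_n$. So $E[G(\tau_P,\tau_Q)-G(\tau_Q,\tau_P)]$ is a positive multiple of
$$\sum_{b_n<v<w}\big[G(v,w)-G(w,v)\big]\big[f(v-e_i)f(w-e_n)-f(w-e_i)f(v-e_n)\big].$$
Every term is nonnegative by (3) and (1), because $e_i\le e_n$. Thus $E\Phi(N^\sigma)\ge E\Phi(N^\pi)$, which proves Claim 2.

**The first decision.** Let $\pi$ be any policy. By conditioning on its randomization, we may assume that its first decision is deterministic. We show that some policy whose first decision agrees with LF does at least as well. If $\pi$ leaves visit 1 unused although a patient is available, this follows from Lemma 6.

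Suppose instead that $\pi$ selects $P$ with $z\ge1$ stages, while a longest available patient $Q$ has $y>z$ stages. Let $\mathcal B$ be the given instance, and obtain $\mathcal A$ by exchanging the stages of $P$ and $Q$. Both patients are available at visit 1, so for the counts $\mathcal A$ is just $\mathcal B$ with two names exchanged.

Apply the copying construction, but ignore (a) at visit 1. After that visit $c_P=1>c_Q$, and the argument above applies unchanged. It gives a policy that starts with the $y$-stage patient and does at least as well as $\pi$.

By induction, LF is optimal in the residual instance after visit 1. Claim 1 follows. ∎

### A.3 Proof of Theorem 3: sufficiency

We show that statement 3 implies statement 1. For $R\ge4$ this follows from Lemma 1 and Theorem 2, so let $R\le3$. By Lemma 1, it suffices to show that LF maximizes $EN_k(n)$ for each $k$ and $n$. We delete the later visits, so that $n=M$, and use induction on $M$. The case $M\le1$ is clear.

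**Reduction to one interchange.** By induction, LF is optimal after the first decision. By Lemma 6, only one first decision remains to be examined: serving a two-stage patient $P$ while a three-stage patient $Q$ is available. For $R=2$ this cannot occur. So let $R=3$, and let $F$ be log-concave.

After that decision, LF may give visit 2 to $Q$. We compare this with the policy that serves $Q$, then $P$, and then uses LF. Both policies have the same counts at $n=2$.

Let $G(v,w)$ be the expected final count of level $k$ under LF in the residual instance where $Q$, now with two stages, is ready at $v$, and $P$, now with one stage, is ready at $w$. Put $g(v,w)=G(v,w)-G(w,v)$ and $\tau_j=e_j+\xi_j$. We must prove that $E\,g(\tau_1,\tau_2)\ge0$. We first show that
$$g(v,w)\text{ is nonincreasing in }v\text{ for }v\le w.\tag{4}$$

**Proof of (4).** In a run of LF, let $U_j$ be the set of visits given to patients with at least $j$ stages. Call an arrival or return with at least $j$ stages a *$j$-request*. The $j$-requests come from arrivals and from the visits in $U_{j+1}$. A visit belongs to $U_j$ exactly when an unserved $j$-request is present at its start. This gives the following fact.

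> Adding one $j$-request at time $t$ adds to $U_j$ the first visit outside $U_j$ that begins at or after $t$, if there is one. It changes nothing else in $U_j$.

Indeed, the number of unserved requests is larger by one from time $t$ until that visit, and is unchanged afterwards.

Take as a base the residual instance in which the two patients, ready at $v$ and $w$, both have one stage. In the base, $U_3$ is deterministic. The set $U_2\supseteq U_3$ depends only on the rests of the visits in $U_3$, and not on $v$ or $w$. The set $U_1$ depends on $v$, $w$ and the rests of the visits in $U_2$. Condition on $U_2$ and on these rests. The other rests remain independent with law $f$.

Let $\varepsilon(v)$ be the ending period of the first visit outside $U_2$ that begins at or after $v$, or $\infty$ if there is none. The function $\varepsilon$ is nondecreasing, and $\varepsilon(v)\ge v$. Let $\ell=\ell(v,w)$ be the beginning period of the last visit outside $U_1$, or $-\infty$ if there is none.

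Now give a second stage to the patient ready at $v$. This leaves $U_3$ unchanged and adds $\mathbf 1\{\varepsilon(v)<\infty\}$ visits to $U_2$. The added visit creates one new 1-request, which enlarges $U_1$ with conditional probability $F(\ell-\varepsilon(v))$. Hence $g=0$ for $k=3$. For $k=2$ we have $g(v,w)=P(\varepsilon(v)<\infty)-P(\varepsilon(w)<\infty)$, which satisfies (4). For $k=1$ we have $g(v,w)=E\phi(v)$, where
$$\phi(v)=F\big(\ell(v,w)-\varepsilon(v)\big)-F\big(\ell(v,w)-\varepsilon(w)\big)\ge0\qquad(v\le w).$$

Let $v'\le v\le w$. If $\phi(v)=0$, then $\phi(v')\ge\phi(v)$. If $\phi(v)>0$, then $\ell(v,w)>v$. Remove the request at $v$ from the base. By the fact above, restoring it fills a visit that precedes the last unused visit. Adding it at $v'$ instead fills a visit that is no later. So $\ell(v',w)=\ell(v,w)$, and again $\phi(v')\ge\phi(v)$. This proves (4).

**Conclusion.** Let $f_j$ and $F_j$ be the mass and distribution functions of $\tau_j$. By (1) applied to $F$, the ratio $\rho=F_2/F_1$ is nondecreasing where $F_1>0$. For $c<w$ with $F_2(c)>0$, it follows that
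$$f_2(w)=\rho(w)F_1(w)-\rho(w-1)F_1(w-1)\ge\rho(c)f_1(w).$$
Thus $F_1(c)f_2(w)\ge F_2(c)f_1(w)$ for all $c<w$. Since $g$ is antisymmetric and $g(w,w)=0$, summation by parts gives
$$E\,g(\tau_1,\tau_2)=\sum_{c<w}\big[g(c,w)-g(c+1,w)\big]\big[F_1(c)f_2(w)-F_2(c)f_1(w)\big].$$
Every term is nonnegative. ∎

### A.4 Proof of Theorem 3: necessity

Define the *terminal cost* $\Psi^\pi$ as the expected sum, over all patients, of $h$ at the number of stages left after the last visit. Every rest is finite. So for fixed patients, roster and policy, $J^\pi/T\to\Psi^\pi$ as $T\to\infty$. To show that a forecast-free rule fails in some instance, it therefore suffices to beat its terminal cost.

Below, a visit is written as $(b_n,e_n)$, and $L$ is a large integer. We ignore the event that some rest exceeds $L/2$. This changes terminal costs by $o(1)$ as $L\to\infty$.

**Statements 1 and 2 are equivalent.** Statement 1 implies statement 2 because LF is forecast-free. Conversely, suppose that a forecast-free rule departs from LF with positive probability at visit $n$, after some history. That is, a longest available patient has $y$ stages, and the rule serves a shorter patient or nobody. Let $(r_i)$ and $(r_i')$ list the remaining stages of the patients who have arrived, after the LF decision and after the rule's decision respectively.

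Delete the later visits and the arrivals after period $b_n$. For $j=1,\dots,R$, append a round of $\#\{i:r_i\ge j\}$ one-period visits in period $e_n+jL$. The same history and decision still have positive probability.

From $(r_i)$, serving every remaining patient in each round discharges everyone with probability $1-o(1)$. For $(r_i')$, put $k=y-1$. A patient receives at most one visit per round, so at least
$$\sum_i(r_i'-k)^+=\sum_i(r_i-k)^++1$$
stages remain after $k$ rounds. The later rounds contain only $\sum_i(r_i-k)^+$ visits, so the terminal cost is at least $h(1)$. The rule can thus be improved on this history. A forecast-free rule that is always optimal must therefore be LF.

It remains to show that statement 1 implies statement 3.

**The cost must be convex.** If $d_{r+1}<d_r$, take one visit and two available patients with $r+1$ and $r$ stages. LF has terminal cost $2h(r)$. The other choice has the smaller cost $h(r+1)+h(r-1)$.

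**Three stages.** If $F$ is not log-concave, choose $s\ge2$ with $F(s)^2<F(s-1)F(s+1)$. Patients $P$ and $Q$ arrive in period 0 with 3 and 2 stages. The roster is
$$(0,0),\ (1,1),\ (s,s+1),\ (s+1,L),\ (L,L).$$
With a suitable tie-break, LF serves $P$ and then $Q$. Let $\pi$ serve $Q$ and then $P$, and use LF afterwards. In both cases $P$ then has two stages and $Q$ has one.

The event that neither patient is ready by $s+1$ has the same probability and the same terminal cost under both policies. Outside this event, visit 5 is used whenever one of the two patients misses both visits 3 and 4, so at most one stage is left at the end. No stage is left exactly when $P$ has visit 3 and $Q$ has visit 4, that is, when $P$ is ready by $s$ and $Q$ by $s+1$. Therefore
$$\Psi^{\rm LF}-\Psi^\pi=h(1)\big[F(s-1)F(s+1)-F(s)^2\big]+o(1),$$
which is positive for large $L$.

**Four stages.** If $f$ is not log-concave, there are integers $1\le u<s$ with
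$$D=f(u)f(s+1)-f(u+1)f(s)>0.\tag{5}$$
If $f(s)^2<f(s-1)f(s+1)$ for some $s$, take $u=s-1$. If the support has a gap, let $u$ and $s+1$ be the support points on its two sides.

Put $\delta=s-u$. Let $m$ be the smallest support point, and let $\eta=1-f(m)\in(0,1)$. Patients $P$ and $Q$ arrive in period 0 with 4 and 3 stages, and $Z$ arrives in period $s$ with 2 stages. The roster is as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $b_n$ | $0$ | $\delta$ | $s-1$ | $s$ | $s+1$ | $s+1$ | $L$ | $L+m$ | $2L$ | $3L$ |
| $e_n$ | $0$ | $\delta$ | $s+1$ | $s+1$ | $L$ | $L$ | $L$ | $L+m$ | $2L$ | $3L$ |

As before, LF begins with $P,Q$, while $\pi$ begins with $Q,P$ and then uses LF. After visit 2, patients $(P,Q,Z)$ have $(3,2,2)$ stages. Put $\tau_1=\xi_1$ and $\tau_2=\delta+\xi_2$. The ready times of $(P,Q)$ are $(\tau_1,\tau_2)$ under LF and $(\tau_2,\tau_1)$ under $\pi$.

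Nobody is served twice in visits 3–6. Patient $Z$ is served there, and each of $P,Q$ is served there exactly when she is ready by $s+1$. Visit 4 is always used. Call the patients of visits 3 and 4 *early*. Early patients are available at visit 7, while the patients of visits 5 and 6 are not. Visits 9 and 10 are used as long as any stage remains.

The following four cases are symmetric in $\tau_1$ and $\tau_2$.

1. *Neither $P$ nor $Q$ is ready by $s+1$.* The two systems coincide from visit 7 on.

2. *Exactly one is ready by $s+1$.* Five stages remain after visit 6. The unserved patient and an early patient are both available at visit 7, so visits 7–10 are all used. The terminal cost is $h(1)$.

3. *Both are ready by $s+1$, and at least one by $s-1$.* Four stages remain after visit 6, and there are two early patients. Visits 7–10 are all used, and the terminal cost is $0$.

4. *Both ready times lie in $\{s,s+1\}$.* After visit 6 the stages are $(2,1,1)$. There is one early patient, and she receives visit 7. Three stages then remain, so the terminal cost is $h(1)$ if visit 8 is unused and $0$ otherwise.

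In case 4, if $P$ is ready at $s$, then she is the early patient and three patients begin a rest in period $L$. Visit 8 is then unused with probability $\eta^3$. If $P$ is ready at $s+1$, visit 7 discharges the early patient, and this probability is $\eta^2$.

The event that case 4 occurs with $P$ ready at $s+1$ has probability $f(s+1)[f(u)+f(u+1)]$ under LF and $f(u+1)[f(s)+f(s+1)]$ under $\pi$. The difference is $D$. Hence
$$\Psi^{\rm LF}-\Psi^\pi=h(1)\,D\,\eta^2(1-\eta)+o(1),$$
which is positive for large $L$. This completes the proof of Theorem 3. ∎

### A.5 Proof of Proposition 4

Choose $u$, $s$ and $D$ as in (5), and put $\delta=s-u$. Since $u\ge m\ge3$, we have $\delta<s-1$. Patients $P$ and $Q$ arrive in period 0 with 5 and 4 stages, and $Z$ arrives in period $s$ with 2 stages. With $L=s+3\bar m$, there are twelve one-period visits, in periods
$$0,\ \ \delta,\ \ s-1,\ \ s,\ \ s+1,\ \ s+\bar m,\ \ L,\ \ L+1,\ \ L+2,\ \ L+2+m,\ \ 2L,\ \ 3L.$$
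Define $\pi$, $\tau_1$ and $\tau_2$ as above. After visit 2, patients $(P,Q,Z)$ have $(4,3,2)$ stages. Since $m\ge3$, nobody is served twice in visits 3–5, or twice in visits 7–9. At visit 6 everyone is available, except that the patient of visit 5 is still resting with probability $f(\bar m)$. At visit 7 everyone is available.

We list the remaining stages after visit 6 in decreasing order. The cases are again symmetric in $\tau_1$ and $\tau_2$.

1. *Neither $P$ nor $Q$ is served in visits 3–5.* Then $Z$ is served there, and the result is $(3,3,1)$.

2. *Exactly one of them is served.* Then $Z$ is served too, and the result is $(3,2,1)$.

3. *Both are served, one of them at visit 3.* Then $Z$ is served too, and the result is $(2,2,1)$ or $(3,1,1)$. Visits 7–9 leave two stages, so the terminal cost is $0$.

4. *They are served at visits 4 and 5.* The result is $(2,2,2)$, unless $P$ had visit 5 and is still resting at visit 6. In that case it is $(3,2,1)$.

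Put $\eta_j=1-F(m+j)$. From $(2,2,2)$ or $(3,2,1)$, visits 7–9 leave three stages. The terminal cost is then $h(1)$ if visit 10 is unused and $0$ otherwise. Visit 10 is unused with probability $\eta_2\eta_1\eta_0$ from $(2,2,2)$, and with probability $\eta_2\eta_1$ from $(3,2,1)$.

Case 4 occurs with $P$ at visit 5 exactly when $Q$ is ready at $s$ and $P$ at $s+1$. This has probability $f(s+1)f(u)$ under LF and $f(s)f(u+1)$ under $\pi$. Therefore
$$\Psi^{\rm LF}-\Psi^\pi=h(1)\,D\,f(\bar m)\,\eta_2\eta_1(1-\eta_0),$$
which is positive because $\bar m\ge m+3$. ∎

### A.6 Proof of Theorem 5

The proof of Lemma 1 applies to this model, with $S_k(t)$ summed over all nurses. Order the pairs (period, nurse) lexicographically. Suppose that $\pi$ has the required property at all pairs before $(t,i)$. We construct a policy $\sigma$ that also has it at $(t,i)$ and satisfies $S^\sigma\ge S^\pi$ under a coupling. Finitely many such steps prove the theorem.

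Policy $\sigma$ follows $\pi$ unless, at $(t,i)$, policy $\pi$ starts a patient $P$ with $z$ stages while a longest needy patient $Q$ of the same nurse has $y>z$ stages. In that case $\sigma$ starts the $y$-stage patient. In the system run by $\sigma$, we call that patient $P$ and call the $z$-stage patient $Q$.

From then on, $\sigma$ copies all assignments and service starts of $\pi$. The two systems have the same arrivals, and the same completions and returns patient by patient. A discharged patient is given a fictitious rest and is never served again.

Define the *progress* of $P$ or $Q$ as her total number of service starts, completions and returns, counted from the decision at $(t,i)$. Initially $P$ has progress 1 and $Q$ has progress 0. Split each period into two steps: the service starts, and then the completions and returns. In each step, a patient's progress rises by at most one. So $P$ stays strictly ahead until the first step after which the two are level.

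Until that step, $Q$ starts her $j$th service only after $P$ has started hers. This forces $j\le z$, so the copying is feasible. Also, $Q$ never has more completions than $P$, so the calculation in (2) gives $S^\sigma\ge S^\pi$.

When the two patients are level, they have completed equally many services. They are both resting or both waiting, since one nurse cannot serve both. Because rests are memoryless, the two systems are then in the same state once the names $P$ and $Q$ are exchanged, and their counts are equal. Policy $\sigma$ exchanges the names and copies $\pi$ to the end.

If $\beta=1$ and $\pi$ idles at $(t,i)$ while a patient of nurse $i$ is needy, we use the construction of Lemma 6 instead. Policy $\sigma$ serves a longest such patient at once, idles when $\pi$ would first serve her, and copies all other decisions from the simulated run of $\pi$. Again no count decreases. ∎
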